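# Characterization of Additive Order-Consistent Divergences as Mixtures of Logarithmic Alpha-Beta Divergences and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Divergences for robust inference are usually obtained by proposing a functional form and then finding out when it is nonnegative. We derive the logarithmic alpha-beta family without assuming any form. Consider a finite, label-invariant divergence between strictly positive probability vectors, defined on all finite alphabets. Call it *order-consistent* if it does not increase when two probabilities in one argument are exchanged to agree with their order in the other. We prove that such a divergence is order-consistent and additive over independent products if and only if it is a mixture of logarithmic alpha-beta divergences and their explicit limits at infinity. No continuity is assumed. Differentiability at the pair of uniform distributions on two letters removes the limiting terms and makes the mixing measure unique.

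Order consistency is much weaker than the data processing inequality, which is known to lead to mixtures of Rényi divergences. In the differentiable case, we also identify the mixtures that satisfy data processing, and show that stability under a vanishing fraction of gross outliers forces an exact Pythagorean identity at every contamination level. Under a continuity assumption, the characterization extends to densities with bounded logarithms on cubes.

**Keywords:** Alpha-beta divergence; Rényi divergence; additivity; concordance order; robustness.

## 1 Introduction

A minimum divergence estimator selects the member of a model that is closest to the data, and its behaviour is decided by the divergence. The search for a good balance between efficiency and robustness has produced many families. Among them are the density power divergence [Basu et al., 1998], its logarithmic version [Jones et al., 2001; Fujisawa and Eguchi, 2008], the alpha-beta divergences [Cichocki et al., 2011], the logarithmic S-divergence [Maji et al., 2016] and the bridge divergences [Kuchibhotla et al., 2019].

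Roy et al. [2025] unified these in the generalized alpha-beta (GAB) family. It applies a generating function $\psi$ to the three integrals $\int p^{\alpha+\beta}$, $\int p^\alpha q^\beta$ and $\int q^{\alpha+\beta}$. They determined which $\psi$ give a divergence, as part of a wider question: can the known divergences be improved, or do they already exhaust the possibilities? A characterization inside a prescribed form cannot settle this. It does not explain why these three integrals should appear, and it says nothing about divergences of other forms.

A characterization free of any form is available under the data processing inequality. Mu et al. [2021] showed that additivity and data processing lead to mixtures of Rényi divergences. However, Rényi divergences occupy only the line $\alpha+\beta=1$ of the parameter plane. The logarithmic density power divergence, and every other logarithmic member off this line, violates data processing.

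In this paper we replace data processing by a much weaker requirement. If $p$ says that letter $i$ is more likely than letter $j$, and $q$ says the opposite, then exchanging $q_i$ and $q_j$ should not take $q$ further from $p$. This holds for every divergence with data processing, every Bregman divergence with a symmetric generator, and every GAB divergence with increasing $\psi$. Our main result, Theorem 4.1, concerns strictly positive distributions on finite alphabets. It states that this requirement and additivity leave exactly the mixtures of logarithmic alpha-beta divergences and their limits. The powers, the exponent $\alpha+\beta$ and the three coefficients in the GAB formula all come out of the proof.

Section 2 fixes the notation, and Section 3 introduces the axioms. Section 4 contains the characterization, and Section 5 its consequences for efficiency and robustness. All proofs are in the Appendix.

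## 2 Preliminaries

### 2.1 Notation

Let $\Delta_k$ be the set of strictly positive probability vectors on $k$ letters, let $u_k$ be the uniform one, and let $p\otimes r$ denote a product distribution. A *divergence* is a function $D:\bigcup_{k\ge1}\Delta_k\times\Delta_k\to[0,\infty)$ that satisfies $D(p,p)=0$ and is unchanged when the letters are relabelled in both arguments at once. We do not require $D(p,q)>0$ for $p\ne q$.

For $X,Y\in\mathbb R^k$ we write $D[X,Y]=D(p,q)$, where $p\propto e^X$ and $q\propto e^Y$. We regard $X$ and $Y$ as functions of a uniformly drawn letter. Put $\operatorname{osc}X=\max X-\min X$ and

$$m_t(X)=\frac1t\log E e^{tX},\qquad t\in[-\infty,\infty].$$

The values at $t=-\infty,0,\infty$ are $\min X$, $EX$ and $\max X$, so $m_t(X)$ is continuous in $t$. Throughout, $\tau=\alpha+\beta$.

### 2.2 Existing divergence measures

For $\alpha\beta\tau\neq0$, the GAB divergence is

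$$\frac{1}{\beta\tau}\psi\Big(\sum_i p_i^{\tau}\Big)-\frac1{\alpha\beta}\psi\Big(\sum_i p_i^\alpha q_i^\beta\Big)+\frac1{\alpha\tau}\psi\Big(\sum_i q_i^{\tau}\Big).\tag{1}$$

The choice $\psi=\log$ gives the *logarithmic alpha-beta divergence* $d_{\alpha,\beta}$. It is a second divided difference:

$$d_{\alpha,\beta}(p,q)=\chi[0,\beta,\tau],\qquad \chi(t)=\log\sum_i p_i^{\tau-t}q_i^{t}.\tag{2}$$

Formula (2) defines $d_{\alpha,\beta}$ smoothly for all $(\alpha,\beta)\in\mathbb R^2$. Rescaling $p$ or $q$ adds an affine function to $\chi$, so it does not change the value.

Up to constant factors, the line $\tau=1$ gives the Rényi and Kullback-Leibler divergences, and the line $\beta=1$ gives the logarithmic density power divergences. At the origin, $d_{0,0}[X,Y]=\frac12\operatorname{Var}(X-Y)$.

## 3 Additive order-consistent divergences

### 3.1 Definition

Suppose that $p_i>p_j$ and $q_i<q_j$. Exchanging $q_i$ and $q_j$ is called a *sorting swap*.

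**Definition 3.1.** A divergence $D$ is

- *additive* if $D(p\otimes r,q\otimes s)=D(p,q)+D(r,s)$ for all pairs $(p,q)$ and $(r,s)$;
- *order-consistent* if no sorting swap increases it.

**Proposition 3.2.** The following are order-consistent:

1. every divergence satisfying the data processing inequality;
2. every Bregman divergence with a differentiable, convex, permutation-invariant generator;
3. every divergence of the form (1) with increasing $\psi$.

Order consistency does not follow from additivity. The divergence $\operatorname{Var}_p(\log(p/q))$ is smooth and additive. Take $p=(1-\epsilon-\epsilon^2,\epsilon,\epsilon^2)$ and $q=(\frac12,q_2,q_3)$. Its value is then $\epsilon\log^2(2q_2/\epsilon)+O(\epsilon^2\log^2\epsilon)$. For small $\epsilon$, it increases under the sorting swap from $(q_2,q_3)=(\frac16,\frac13)$ to $(\frac13,\frac16)$.

### 3.2 The limiting cases

Both axioms survive rescaling and pointwise limits. A complete list must therefore include the limits of $d_{\alpha,\beta}$ at infinity. Put

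$$w=1+\max(|\alpha|,|\beta|,|\tau|),\qquad a=\alpha/w,\qquad b=\beta/w,\qquad c=a+b.$$

Identify $(\alpha,\beta)\in\mathbb R^2$ with $(\alpha,\beta,\tau,a,b)\in[-\infty,\infty]^3\times[-1,1]^2$, and let $\Omega$ be the closure of $\mathbb R^2$ in this compact space.

On $\partial\Omega=\Omega\setminus\mathbb R^2$, the point $(a,b)$ lies on the hexagon $\max(|a|,|b|,|c|)=1$. At each vertex of the hexagon exactly one of $a,b,c$ vanishes, and the corresponding parameter $\alpha$, $\beta$ or $\tau$ ranges over $[-\infty,\infty]$. Thus $\Omega$ is a polygon with twelve sides.

**Proposition 3.3.** For fixed $X,Y$, the function $w\,d_{\alpha,\beta}[X,Y]$ extends continuously to a function $\bar d_\omega[X,Y]$ of $\omega\in\Omega$. Its boundary values are as follows.

| Type | Boundary point | $\bar d_\omega[X,Y]$ |
|---|---|---|
| I | $abc\ne0$ | $\dfrac{\max(cX)}{bc}-\dfrac{\max(aX+bY)}{ab}+\dfrac{\max(cY)}{ac}$ |
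| II | $b=0$, $a=\pm1$, $\beta\in[-\infty,\infty]$ | $\max(aY)-a\,m_\beta(Y\mid aX\text{ is maximal})$ |
| II | $a=0$, $b=\pm1$, $\alpha\in[-\infty,\infty]$ | $\max(bX)-b\,m_\alpha(X\mid bY\text{ is maximal})$ |
| III | $c=0$, $a=\pm1$, $\tau\in[-\infty,\infty]$ | $\max(a(X-Y))-a\,(m_\tau(X)-m_\tau(Y))$ |

Every $\bar d_\omega$ is an additive order-consistent divergence, and

$$0\le\bar d_\omega[X,Y]\le \operatorname{osc}(X-Y)+\tfrac18\operatorname{osc}(X-Y)^2.\tag{3}$$

For $\omega\in\mathbb R^2$, it is positive whenever $p\neq q$. If $X$ and $-X$ have the same law, then

$$\bar d_\omega[X,-X]\ge2\max X\qquad\text{for all }\omega\in\partial\Omega.\tag{4}$$

We denote the two closed sides of type III by $\Sigma_+$ and $\Sigma_-$, according to the sign of $a$. At $\tau=1$ they give the Rényi divergences of order infinity. The divergences of type II are discontinuous in $(p,q)$.

### 3.3 Connection to other characterizations

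The closest earlier result is that of Mu et al. [2021]. An additive divergence that satisfies data processing, and is finite for bounded log-likelihood ratios, is an integral of Rényi divergences. Versions for several distributions are studied by Farooq et al. [2024] and Balsubramani [2026]. Cruz et al. [2026] classify the $f$-divergences that tensorize. All of these work within data processing. The characterizations of Ray et al. [2023] and Roy et al. [2025] do not need data processing, but they start from the form (1).

Our proof borrows its plan from the study of monotone additive statistics by Mu et al. [2024]. One first compares two laws after adding an independent auxiliary variable, and then applies the Hahn-Banach and Riesz theorems. Two further steps are needed here. The first is a comparison theorem for the bivariate concordance order (Theorem 4.3), which we derive from a positivity theorem of Handelman [1985]. It produces the middle term of (1). The second shows that nonnegativity then forces the two outer terms.

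## 4 Necessary and sufficient conditions

### 4.1 The characterization

**Theorem 4.1.** A divergence $D$ is additive and order-consistent if and only if there is a finite nonnegative Borel measure $\pi$ on $\Omega$ such that

$$D(p,q)=\int_\Omega\bar d_\omega(p,q)\,d\pi(\omega)\qquad\text{for all }k\text{ and all }p,q\in\Delta_k.\tag{5}$$

The restriction of $\pi$ to $\Omega\setminus(\Sigma_+\cup\Sigma_-)$ is determined by $D$.

Uniqueness does fail on $\Sigma_+\cup\Sigma_-$. For every $\tau$, the two divergences of type III add up to Hilbert's projective distance $\operatorname{osc}(X-Y)$.

A very weak smoothness condition removes all boundary terms. Let $p_s\propto(e^s,e^{-s})$, and call $D$ *regular* if $D(p_s,p_{-s})=o(s)$ as $s\downarrow0$. This holds whenever $D$ is differentiable at the single point $(u_2,u_2)$, because $D$ has a minimum there.

**Theorem 4.2.** A divergence $D$ is regular, additive and order-consistent if and only if

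$$D(p,q)=\int_{\mathbb R^2}d_{\alpha,\beta}(p,q)\,d\mu(\alpha,\beta)\tag{6}$$

for a nonnegative Borel measure $\mu$ with $\int(1+|\alpha|+|\beta|)^{-1}d\mu<\infty$. The measure $\mu$ is unique. In particular, the extreme rays of the cone of such divergences are exactly those spanned by the $d_{\alpha,\beta}$.

This gives a definition of the logarithmic alpha-beta family that involves no formula. The key step towards both theorems is the following operational meaning of the family.

**Theorem 4.3.** Let $p,q\in\Delta_k$, and let $q'$ be a permutation of $q$. Suppose that $\bar d_\omega(p,q')<\bar d_\omega(p,q)$ for all $\omega\in\Omega$. Then there is a pair $(r,s)$ on a finite alphabet such that finitely many sorting swaps and a relabelling turn $(p\otimes r,q\otimes s)$ into $(p\otimes r,q'\otimes s)$.

Conversely, by Proposition 3.3, the existence of such a pair implies all the corresponding weak inequalities.

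### 4.2 Other product rules and continuous distributions

An increasing transformation of $D$ does not change the minimum divergence estimator. Up to such a transformation, the additive form of the product rule is no restriction.

**Corollary 4.4.** Let $D\not\equiv0$ be order-consistent and continuous on each $\Delta_k\times\Delta_k$, and let $I$ be its range. Suppose that

$$D(p\otimes r,q\otimes s)=\Phi(D(p,q),D(r,s)),$$

where $\Phi:I^2\to I$ is continuous and strictly increasing in each argument. Then $h\circ D$ has the form (5) for some continuous strictly increasing $h$ with $h(0)=0$.

**Corollary 4.5.** Let $D$ be a finite nonnegative function of pairs of probability densities with bounded logarithms on the cubes $[0,1]^n$, $n\geq 1$, with $D(p,p)=0$. Suppose that:

1. $D(p,q)$ depends only on the joint law of $(p,q)$ under Lebesgue measure;
2. $D$ is additive;
3. $D$ is order-consistent on step functions with finitely many cells of equal measure;
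4. $D$ is continuous under almost everywhere convergence with uniformly bounded logarithms.

Then (6) holds for a unique $\mu$, with the sum in (2) replaced by an integral.

### 4.3 Associated entropy

Roy et al. [2025] obtain an entropy from the divergence to the uniform distribution. For $\psi=\log$ it is

$$\mathcal E_{\alpha,\beta}(p)=-\frac1\beta\Big[\frac1\tau\log\sum_i p_i^\tau-\frac1\alpha\log\sum_i p_i^\alpha\Big],$$

a multiple of the logarithmic norm entropy. By (1), $d_{\alpha,\beta}(p,u_k)=\mathcal E_{\alpha,\beta}(u_k)-\mathcal E_{\alpha,\beta}(p)$, where the difference is read as a limit if $\alpha\beta\tau=0$. Hence every regular, additive, order-consistent divergence satisfies

$$D(p,u_k)=\int\big[\mathcal E_{\alpha,\beta}(u_k)-\mathcal E_{\alpha,\beta}(p)\big]\,d\mu .$$

Measured from the uniform distribution, its associated entropy is therefore a mixture of logarithmic GAB entropies.

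## 5 Efficiency and robustness

In this section $D\not\equiv0$ is regular, additive and order-consistent, and $\mu$ is its measure in (6). The first argument of $D$ plays the role of the model and the second that of the data.

### 5.1 Efficiency

**Theorem 5.1.** The following are equivalent.

1. The measure $\mu$ is concentrated on the Rényi line $\alpha+\beta=1$.
2. $D$ satisfies the data processing inequality.
3. For one pair $p\ne q$ in $\Delta_2$ and every $n$, splitting the first letter into $n$ equally likely letters leaves $D(p,q)$ unchanged.

If $D$ is twice continuously differentiable on each alphabet, these are also equivalent to:

4. At some $q$ with three distinct entries, the Hessian of $D(\cdot,q)$ at $q$ is a multiple of the Fisher information metric.

The last condition says that minimum divergence and maximum likelihood agree to first order in every smooth model through $q$. Thus, within this class, full efficiency at a single such distribution implies data processing on all alphabets. The equivalence of the first two conditions recovers the regular finite-alphabet case of the theorem of Mu et al. [2021].

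### 5.2 Robustness

For $f\in\Delta_k$ and $\delta\in(0,1)$, let $f_\delta=((1-\delta)f,\delta)\in\Delta_{k+1}$. Define

$$D_\epsilon(f,g)=\lim_{\delta\downarrow0}D(f_\delta,g_\epsilon).$$

This is the divergence when a fraction $\epsilon$ of the data falls on a letter that the model excludes.

**Theorem 5.2.** The limit $D_\epsilon(f,g)$ always exists in $[0,\infty]$. Suppose that $D_\epsilon(f,g)\to D(f,g)$ as $\epsilon\downarrow0$ for one pair $f\ne g$. Then $\mu$ is concentrated on $\{\alpha>0,\ \alpha+\beta>0\}$, and

$$D_\epsilon(f,g)=D(f,g)+D_\epsilon(g,g)\qquad\text{for all }f,g\text{ and all }\epsilon\in(0,1).\tag{7}$$

Whenever its last term is finite, (7) shows that the outliers do not affect the ranking of the candidates $f$. Relations of this kind were found for the logarithmic density power divergence by Fujisawa and Eguchi [2008], and with an error term for general GAB divergences by Roy et al. [2025]. Theorem 5.2 shows that, in our class, the exact relation is forced by stability under infinitesimal contamination.

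## 6 Discussion

For strictly positive distributions on finite alphabets, Theorem 4.1 completes the search for additive order-consistent divergences. In the regular case, designing one is the same as choosing a measure on the $(\alpha,\beta)$-plane. Section 5 shows how efficiency and robustness restrict the support of that measure.

The results do not classify divergences that have no product rule, such as the ordinary density power divergence. The extension to densities with unbounded logarithms, where divergences may be infinite, also remains open.

## Appendix: Proofs

### A.1 Proofs of the propositions in Section 3

*Proof of Proposition 3.2.* Let $p_i>p_j$ and $q_i<q_j$, and let $q'$ be the swapped vector.

(1) Put $t=(q_j-q_i)/(p_iq_j-p_jq_i)$, so that $0<tp_j<tp_i\le1$. Consider the channel that moves $i$ to $j$ with probability $tp_j$, moves $j$ to $i$ with probability $tp_i$, and otherwise does nothing. It fixes $p$ and sends $q$ to $q'$.

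(2) Let $\varphi$ be the generator. By symmetry, $D(p,q)-D(p,q')=(\partial_j\varphi(q)-\partial_i\varphi(q))(p_i-p_j)$. The first factor is nonnegative, because convexity gives $(\nabla\varphi(q')-\nabla\varphi(q))\cdot(q'-q)\ge0$.

(3) Only the middle term of (1) changes. Its argument changes by $(p_i^\alpha-p_j^\alpha)(q_j^\beta-q_i^\beta)$, which has the sign of $\alpha\beta$. ∎

*Proof of Proposition 3.3.* In (2), $\chi'$ and $\chi''$ are the mean and variance of $Y-X$ under a strictly positive law. Write $R=\operatorname{osc}(X-Y)$. Then $0\le d_{\alpha,\beta}\le R^2/8$, and $d_{\alpha,\beta}>0$ if $p\neq q$. Moreover, $\chi'$ ranges over an interval of length at most $R$, and the nodes $0,\beta,\tau$ have diameter $w-1$. Hence $(w-1)d_{\alpha,\beta}\le R$. This proves (3) on $\mathbb R^2$.

Let $K(\alpha,\beta)=\log Ee^{\alpha X+\beta Y}$. Since the coefficients in (1) sum to zero,

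$$d_{\alpha,\beta}=\frac{m_\tau(X)}\beta+\frac{m_\tau(Y)}\alpha-\frac{K(\alpha,\beta)}{\alpha\beta}.\tag{8}$$

Take a sequence in $\mathbb R^2$ converging to a boundary point. Then $K/w\to\max(aX+bY)$, and (8) gives the limits of types I and III.

For type II with $b=0$, let $E_{\alpha,t}$ denote expectation under weights proportional to $e^{\alpha X+tY}$. Rewrite (8) as

$$d_{\alpha,\beta}=\int_0^1 m'_{\alpha+v\beta}(X)\,dv+\frac{m_\tau(Y)}\alpha-\frac1\alpha\int_0^1E_{\alpha,v\beta}Y\,dv,$$

where $m'_t=\partial_tm_t$. The quantity $t^2m'_t(X)$ is a relative entropy with respect to $u_k$, so it lies in $[0,\log k]$. The first integral is therefore $O(w^{-2})$. Since $\beta=o(|\alpha|)$, the weight of the letters at which $aX$ is not maximal tends to zero uniformly in $v$. So the last integral differs by $o(1)$ from $m_\beta(Y\mid aX\text{ is maximal})$. As $w/\alpha\to a$, we obtain the stated limit. The case $a=0$ is symmetric.

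The limit thus exists along every convergent sequence, so the extension is continuous. For $\alpha\beta\tau\ne0$, additivity is clear from (1), and order consistency follows from Proposition 3.2. These properties and (3) pass to limits.

Finally, let $X$ be symmetric and $Y=-X$. Types II and III equal $2\max X$. Type I equals

$$\frac{|a+b|-|a-b|}{ab}\max X=\frac{2\max X}{\max(|a|,|b|)}.$$

This proves (4). ∎

### A.2 Auxiliary results

Let $\mathcal P$ be the set of finitely supported probability laws on $\mathbb R^2$ with rational weights. These are exactly the laws of pairs $(X,Y)$ of vectors of a common length.

An additive divergence $D[X,Y]$ depends only on this law. Indeed, take two realizations of lengths $k$ and $l$. They become relabellings of each other after multiplication by $(u_l,u_l)$ and $(u_k,u_k)$ respectively. We may therefore write $D[\nu]$ for $\nu\in\mathcal P$, and additivity reads $D[\nu*\nu']=D[\nu]+D[\nu']$. Let $F_\nu$ and $M_\nu$ denote the distribution function and moment generating function of $\nu$.

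We use the following published result; see also De Angelis and Tuncel [2001].

**Theorem A.1** [Handelman, 1985]. Let $f\ne0$ be a real Laurent polynomial in $n$ variables. For $v\in\mathbb R^n$, let $f_v$ be the sum of those terms of $f$ whose exponents maximize the inner product with $v$, so that $f_0=f$. If every $f_v$ is positive on $(0,\infty)^n$, then there is a Laurent polynomial $G\neq0$ such that both $G$ and $fG$ have nonnegative coefficients.

If $f$ has rational coefficients, the coefficients of $G$ may be taken rational with sum one. Indeed, for a fixed finite set of exponents, the conditions on $G$ define a nonempty rational polytope.

The next lemma is classical [Tchen, 1980]. We include a proof because we need swaps of whole letters.

**Lemma A.2.** Let $(X,Y)$ and $(X',Y')$ be pairs of vectors of the same length, with laws $\nu$ and $\nu'$. Suppose that these laws have the same marginals and $F_{\nu'}\ge F_\nu$. Then sorting swaps and a relabelling turn the first pair into the second.

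*Proof.* Number the distinct values of each coordinate in increasing order, starting from 1. Let $n(i,j)$ and $n'(i,j)$ be the counts of the two pairs at the point $(i,j)$. Let $H(i,j)\ge0$ be the sum of $n'-n$ over $[1,i]\times[1,j]$. It vanishes when either index is zero or maximal.

Suppose $H\ne0$. Let $i_1$ be the least index with $H(i_1,\cdot)\ne0$, and let $j_1$ be the least index with $H(i_1,j_1)>0$. The increments of $H(i_1,\cdot)$ are $(n'-n)(i_1,\cdot)$. So there is a least $j_2>j_1$ with $n(i_1,j_2)>0$, and $H(i_1,j)\ge1$ for $j_1\le j<j_2$.

If $n$ vanishes on $(i_1,i]\times[j_1,j_2)$, then for $j_1\le j<j_2$,

$$H(i,j)\ge H(i_1,j)+H(i,j_1-1)-H(i_1,j_1-1)\ge1 .$$

This is impossible for maximal $i$. Hence there is a least $i_2>i_1$ such that $n(i_2,j_*)>0$ for some $j_*\in[j_1,j_2)$, and $H\geq1$ on $[i_1,i_2)\times[j_*,j_2)$.

Replace the points $(i_1,j_2),(i_2,j_*)$ by $(i_1,j_*),(i_2,j_2)$. This sorting swap lowers $H$ by one on that rectangle and leaves it unchanged elsewhere. Induction on $\sum H$ completes the proof. ∎

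The following is a version of the comparison theorem of Mu et al. [2024] with a finitely supported auxiliary variable.

**Lemma A.3.** Let $X$ and $Y$ have finitely supported laws with rational weights, and suppose that $m_t(X)<m_t(Y)$ for all $t\in[-\infty,\infty]$. Then $X+Z\le_{\rm st}Y+Z$ for some independent $Z$ of the same kind, where $\le_{\rm st}$ is the usual stochastic order.

*Proof.* By compactness, the strict inequalities survive if $X$ is rounded up and $Y$ is rounded down to a fine enough lattice. After rescaling, we may thus assume that both are integer-valued. The Laurent polynomial

$$f(z)=\sum_n[P(Y>n)-P(X>n)]z^n=\frac{Ez^Y-Ez^X}{z-1}$$

is positive on $(0,\infty)$, so its two extreme coefficients are positive as well. Let $Z$ have the generating function $G$ of Theorem A.1. The coefficients of $fG$ are $P(Y+Z>n)-P(X+Z>n)$. ∎

**Lemma A.4.** Let $T$ be a compact metric space, $\mathcal G$ an additive subgroup of $C(T)$, and $\mathcal N$ a continuous sublinear functional on $C(T)$. Every additive $\ell:\mathcal G\to\mathbb R$ with $\ell\le\mathcal N$ extends to a linear functional on $C(T)$ that is dominated by $\mathcal N$.

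*Proof.* Extend $\ell$ to the rational span of $\mathcal G$. There $-\mathcal N(-f)\le\ell(f)\le\mathcal N(f)$, so $\ell$ extends continuously and linearly to the closure, which is a real subspace. Now apply the Hahn-Banach theorem. ∎

### A.3 Proof of Theorem 4.3

Let $\nu$ and $\nu'$ be the laws of $(\log p,\log q)$ and $(\log p,\log q')$. They have the same marginals. By (8) and the compactness of $\Omega$, there is $\epsilon>0$ such that

$$\frac1{\alpha\beta}\log\frac{M_{\nu'}(\alpha,\beta)}{M_\nu(\alpha,\beta)}\ge\frac{\epsilon}{1+|\alpha|+|\beta|}\qquad(\alpha\beta\ne0).\tag{9}$$

Put $H=F_{\nu'}-F_\nu$. Because the marginals agree,

$$H(x,y)=\nu'(X>x,Y>y)-\nu(X>x,Y>y).\tag{10}$$

For $\kappa\in\mathcal P$ we have $H*\kappa=F_{\nu'*\kappa}-F_{\nu*\kappa}$. By Lemma A.2, it suffices to find $\kappa\in\mathcal P$ with $H*\kappa\ge0$.

Let $x_0<\dots<x_I$ and $y_0<\dots<y_J$ be the supports of the marginals. Here $I,J\ge1$, since $\nu\ne\nu'$. The function $H$ has a constant rational value $H_R$ on each cell $R=[x_{i-1},x_i)\times[y_{j-1},y_j)$, and vanishes outside these cells.

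Write $\widehat H(\alpha,\beta)=\iint e^{\alpha x+\beta y}H(x,y)\,dx\,dy$. Integration by parts gives $M_{\nu'}-M_\nu=\alpha\beta\widehat H$. So (9) shows that $\widehat H>0$ off the axes. On the axes the left side of (9) has the limit $\widehat H/M_\nu$. Hence $\widehat H>0$ everywhere.

**Step 1: approximation on a lattice.** Divide each of $[x_0,x_I)$ and $[y_0,y_J)$ into $N$ equal half-open intervals. Let $R^-$ be the union of the lattice rectangles contained in $R$, and $R^+$ the union of those meeting $R$. Put

$$P_N=\sum_{H_R>0}H_R\mathbf 1_{R^-},\qquad Q_N=\sum_{H_R<0}|H_R|\mathbf 1_{R^+}.$$

These functions are uniformly bounded, and $P_N-Q_N\le H$. They converge almost everywhere to the positive and negative parts $H_+$ and $H_-$. In particular, $P_N\ne0$ for large $N$. We claim that for all large $N$,

$$\widehat Q_N\le(1-1/N)\,\widehat P_N\quad\text{on }\mathbb R^2.\tag{11}$$

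Suppose not. Then along a subsequence there are points $(\alpha_N,\beta_N)$ at which the ratios $r_N=\widehat Q_N/\widehat P_N$ satisfy $\liminf r_N\ge1$. We pass to further subsequences freely.

If $(\alpha_N,\beta_N)$ converges in $\mathbb R^2$, then $r_N$ tends to a value of $\widehat H_-/\widehat H_+$. This is less than one, a contradiction.

Otherwise we use two symmetries of the hypothesis (9). We may exchange the two coordinates. We may also reflect one coordinate while exchanging $\nu$ and $\nu'$. Up to null sets, these operations apply the same exchange or reflection to $H$, $P_N$ and $Q_N$. So we may assume that $\alpha_N\ge\beta_N\ge0$, $\alpha_N\to\infty$ and $\beta_N/\alpha_N\to\rho\in[0,1]$.

*Case $\rho>0$.* Let $h$ and $h'$ be the maxima of $x+\rho y$ on the supports of $\nu$ and $\nu'$. Taking $(\alpha,\beta)=(t,\rho t)$ in (9) and letting $t\to\infty$ gives $\gamma=h'-h>0$.

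By (10), $H(x,y)<0$ implies $x+\rho y<h$. So for large $N$, the function $Q_N$ is supported in $\{x+\rho y\le h+\gamma/4\}$.

Also by (10), $H$ is positive just below and to the left of a support point attaining $h'$. So for large $N$, the function $P_N$ is bounded below by a positive constant on a fixed rectangle inside $\{x+\rho y\ge h'-\gamma/4\}$. Therefore $r_N\le\exp\{-\alpha_N(\gamma/2-o(1))\}\to0$, a contradiction.

*Case $\rho=0$.* For $x\in[x_{I-1},x_I)$, the function $H(x,y)$ equals

$$\eta(y)=\nu'(X=x_I,Y>y)-\nu(X=x_I,Y>y).$$

Let $L$ and $L'$ be the moment generating functions of $Y$ given $X=x_I$, under $\nu$ and $\nu'$. Multiply (9) by $\alpha$ and let $\alpha\to\infty$. This gives $\beta^{-1}\log(L'(\beta)/L(\beta))\ge\epsilon$ for all $\beta\neq0$, which has two consequences.

- The transform $\widehat\eta(\beta)=\nu(X=x_I)\,(L'(\beta)-L(\beta))/\beta$ is positive for all real $\beta$, including the limit at $\beta=0$.
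- The largest conditional values $y_*$ and $y_*'$ of $Y$ satisfy $y_*'>y_*$. Hence $\eta>0$ on $[y_*,y'_*)$, and $\eta$ can be negative only below $y_*$.

Fix $\bar x\in(x_{I-1},x_I)$. Since $x_I$ is a lattice point, for large $N$ the restrictions of $P_N$ and $Q_N$ to $\bar x\le x<x_I$ depend on $y$ alone. They are the inner and outer lattice approximations $\eta_N^+$ and $\eta_N^-$ of $\eta_+$ and $\eta_-$.

The region $x<\bar x$ contributes $O(e^{\alpha_N\bar x+\beta_Ny_J})$ to $\widehat Q_N$. On the other hand, $\widehat P_N$ is at least a positive constant times $e^{\alpha_N(\bar x+x_I)/2+\beta_Ny_0}$. As $\beta_N=o(\alpha_N)$, we obtain

$$r_N\le\widehat{\eta_N^-}(\beta_N)\big/\widehat{\eta_N^+}(\beta_N)+o(1).$$

If $\beta_N$ has a finite limit, the right side has a limit below one by the first consequence. If $\beta_N\to\infty$, it tends to zero by the second. Both contradict $\liminf r_N\geq1$, and (11) is proved.

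**Step 2: construction of $\kappa$.** Fix a large $N$. Let $f$ be the polynomial in two variables whose coefficient with exponent $(i,j)$ is the value of $P_N-Q_N$ on the lattice rectangle with index $(i,j)$. Let $|f|$ be obtained from $f$ by taking absolute values of the coefficients.

By (11), $\widehat P_N-\widehat Q_N\ge(\widehat P_N+\widehat Q_N)/(2N)>0$. Dividing by the transform of a single lattice rectangle shows that $f\ne0$ and

$$f\ge|f|/(2N)\quad\text{on }(0,\infty)^2.$$

Evaluate this inequality at $(z_1e^{tv_1},z_2e^{tv_2})$, divide by the leading exponential, and let $t\to\infty$. We get $f_v\ge|f_v|/(2N)>0$ for every $v$, so Theorem A.1 applies.

Let $\kappa$ place the coefficients of the resulting $G$ on the corresponding lattice translations. Then $H*\kappa\ge(P_N-Q_N)*\kappa\ge0$. ∎

### A.4 Proof of Theorem 4.1

Sufficiency follows from Proposition 3.3. For necessity, let $D$ be additive and order-consistent. For $(X,Y)$ with law $\nu$, define

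$$C(\nu)=D[X,0]+D[0,Y]-D[X,Y].$$

Let $\Lambda_\nu(\omega)$ be the same expression with $\bar d_\omega$ in place of $D$. Then $\Lambda_\nu$ is continuous on $\Omega$, and by (8),

$$\Lambda_\nu(\alpha,\beta)=\frac{w}{\alpha\beta}\log\frac{M_\nu(\alpha,\beta)}{M_\nu(\alpha,0)M_\nu(0,\beta)}\qquad(\alpha\beta\neq0).\tag{12}$$

Both $C$ and $\Lambda$ are additive under convolution. Both vanish on laws carried by a coordinate axis, and hence on all product laws.

**Step 1: the cross term.** We first show that

$$\Lambda_{\nu'}\ge\Lambda_\nu\text{ on }\Omega\quad\Longrightarrow\quad C(\nu')\ge C(\nu).\tag{13}$$

Suppose the inequality is strict everywhere. Convolve $\nu$ with the product of the marginals of $\nu'$, and $\nu'$ with the product of the marginals of $\nu$. This changes neither $C$ nor $\Lambda$, and it makes the marginals equal. The two laws can now be realized by pairs $(p,q)$ and $(p,q')$ as in Theorem 4.3. That theorem, order consistency and additivity give $D[\nu']\le D[\nu]$. Since the marginals agree, $C(\nu')\ge C(\nu)$.

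For the general case, let $Z=(1,-1)$, and let $\zeta_\pm$ be the law of $(Z,\pm Z)$. By Proposition 3.3, the function

$$U=\Lambda_{\zeta_+}-\Lambda_{\zeta_-}=\bar d_\omega[Z,-Z]$$

is strictly positive on $\Omega$. Apply the strict case to $\nu'^{*n}*\zeta_+$ and $\nu^{*n}*\zeta_-$, divide by $n$, and let $n\to\infty$. This proves (13).

By (13), the formula $\ell(\Lambda_{\nu'}-\Lambda_\nu)=C(\nu')-C(\nu)$ defines an additive functional on a subgroup of $C(\Omega)$. It is nonnegative on nonnegative functions. Comparing $f$ with rational multiples of $U$ gives $\ell(f)\le\ell(U)\max(f/U)$.

By Lemma A.4, $\ell$ has a linear extension with the same bound, and such an extension is positive. The Riesz representation theorem yields a finite nonnegative measure $\pi_0$ with $C(\nu)=\int\Lambda_\nu\,d\pi_0$.

Now put $\tilde D=D-\int\bar d_\omega\,d\pi_0$. We have shown that $\tilde D[X,Y]=\tilde D[X,0]+\tilde D[0,Y]$. Since $\tilde D[Y,Y]=0$, it follows that

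$$D[X,Y]=\int\bar d_\omega[X,Y]\,d\pi_0+A(X)-A(Y),\qquad A(X)=\tilde D[X,0].$$

**Step 2: the marginal terms.** Let $c_\pm=\pi_0(\Sigma_\pm)$, and let $\pi_1$ be the restriction of $\pi_0$ to the complement of $\Sigma_+\cup\Sigma_-$. For a vector or continuous function $V$, put

$$\mathcal N(V)=c_+\max V+c_-\max(-V).$$

Absorbing the terms $m_\tau$ of type III into $A$, we obtain

$$D[X,Y]=\int\bar d_\omega[X,Y]\,d\pi_1+\mathcal N(X-Y)-B(X)+B(Y).\tag{14}$$

Here $B(X)$ depends only on the law of $X$ and is additive over independent sums. Since $D\geq0$, (14) and (3) show that $B$ is locally Lipschitz on each $\mathbb R^k$.

Let $Y$ have distinct entries, and let $V\in\mathbb R^k$. For $\omega\in\mathbb R^2$, we have $\bar d_\omega[Y+sV,Y]=O(s^2)$. For $\omega$ of type I or II and small $s$, all maxima in the formula for $\bar d_\omega[Y+sV,Y]$ are attained at the same single letter, and the formula equals zero. By (3) and dominated convergence, $\int\bar d_\omega[Y+sV,Y]\,d\pi_1=o(s)$. Hence $D\ge0$ gives

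$$\limsup_{s\downarrow0}\frac{B(Y+sV)-B(Y)}s\le\mathcal N(V).$$

A segment starting at such a $Y$ contains only finitely many vectors with tied entries. Integrating along the segment gives

$$B(X)-B(Y)\le\mathcal N(X-Y).\tag{15}$$

By continuity, (15) holds for all $X,Y\in\mathbb R^k$. If $c_+=c_-=0$, then $B$ is constant and (5) follows already.

**Step 3: the sides $\Sigma_\pm$.** Fix $X$ and $Y$, and put $f(t)=m_t(X)-m_t(Y)$ on $[-\infty,\infty]$. Choose $s_+>\max f$ and $s_->\max(-f)$. Apply Lemma A.3 twice, and let $Z$ be the independent sum of the two auxiliary variables. Then

$$X+Z\le_{\rm st}Y+Z+s_+,\qquad Y+Z\le_{\rm st}X+Z+s_-.$$

Realize the laws of $X+Z$ and $Y+Z$ by nondecreasing vectors of a common length. Their difference $V$ satisfies $\max V\le s_+$ and $\max(-V)\le s_-$. By (15) and the additivity of $B$, we get $B(X)-B(Y)\le c_+s_++c_-s_-$. Letting $s_\pm$ decrease gives

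$$B(X)-B(Y)\le\mathcal N(f).$$

It follows that $f\mapsto B(X)-B(Y)$ is a well-defined additive functional on a subgroup of $C[-\infty,\infty]$, dominated by $\mathcal N$. Extend it by Lemma A.4.

Consider the signed measures $\pi_+-\pi_-$, where $\pi_\pm$ are nonnegative with masses $c_\pm$. They form a weak-star compact convex set whose support function is $\mathcal N$. Every linear functional dominated by $\mathcal N$ therefore belongs to this set. Thus, for some such $\pi_\pm$ and all $X,Y$,

$$B(X)-B(Y)=\int[m_\tau(X)-m_\tau(Y)]\,d(\pi_+-\pi_-)(\tau).$$

Regard $\pi_\pm$ as measures on $\Sigma_\pm$. Then (14) is exactly (5) with $\pi=\pi_1+\pi_++\pi_-$.

**Step 4: uniqueness.** Let $\sigma$ be the difference of two representing measures. Then $\int\Lambda_\nu\,d\sigma=0$ for all $\nu\in\mathcal P$.

For integers $i,j\ge1$ and rational $s\in(0,1)$, the function

$$\cosh^i\alpha\,\cosh^j\beta+s\sinh^i\alpha\,\sinh^j\beta$$

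is the moment generating function of a law $\nu_s\in\mathcal P$. The function $W=w\tanh\alpha\tanh\beta/(\alpha\beta)$ extends continuously to $\Omega$. It vanishes exactly where both $\alpha$ and $\beta$ are infinite. By (12), uniformly on $\Omega$ as $s\downarrow0$,

$$\Lambda_{\nu_s}/s\to W\tanh^{i-1}\alpha\,\tanh^{j-1}\beta .$$

So the image of $W\sigma$ under $(\tanh\alpha,\tanh\beta)$ has zero moments on $[-1,1]^2$, and hence vanishes. This map is injective on $\{W>0\}$, so $\sigma$ vanishes there.

The set $\{W=0\}$ consists of four closed arcs, one for each pair of signs of $(\alpha,\beta)$. Where $ab\ne0$, (12) gives

$$\Lambda_\nu=\frac{\max(aX+bY)-\max(aX)-\max(bY)}{ab}.$$

Fix one arc and $t>0$. Take a large square with sides parallel to the axes. Cut off the corner corresponding to the signs of the arc, removing a horizontal length $t$ and a vertical length $1$. Let $\nu$ be uniform on the five resulting vertices.

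Then $\Lambda_\nu$ vanishes on the other three arcs. On the chosen arc it equals $\min(t/|b|,1/|a|)$ up to a fixed sign. Both statements hold at the endpoints by continuity. Hence $\int\min(t/|b|,1/|a|)\,d\sigma=0$ over this arc, for every $t>0$. Taking the right derivative in $t$ gives

$$\int_{\{|b|/|a|>t\}}|b|^{-1}\,d\sigma=0 .$$

On the arc, $|b|$ is a function of the ratio $|b|/|a|$. So the image of $\sigma$ under this ratio vanishes on $(0,\infty]$. By the undifferentiated identity, it also vanishes at $0$. The ratio is injective on the arc, except that it collapses $\Sigma_+$ or $\Sigma_-$ to a point. Hence $\sigma=0$ off $\Sigma_+\cup\Sigma_-$. ∎

### A.5 Proofs of Theorem 4.2 and the corollaries

*Proof of Theorem 4.2.* Let $\pi$ be any measure in (5). By (3), the ratio $\bar d_\omega(p_s,p_{-s})/s$ is uniformly bounded for $0<s\le1$. It tends to zero on $\mathbb R^2$, and by (4) it is at least $2$ on $\partial\Omega$. So $D$ is regular if and only if $\pi(\partial\Omega)=0$.

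Put $d\mu=w\,d\pi$, and note that $w$ is comparable to $1+|\alpha|+|\beta|$. The representation and its uniqueness now follow from Theorem 4.1. The map $\mu\mapsto D$ is a linear bijection of cones, so the extreme rays correspond to point masses. ∎

*Proof of Corollary 4.4.* By continuity, $I$ is a nondegenerate interval containing $0$. The operation $\Phi$ is associative, because products of distributions are associative. Aczél's theorem states that a continuous, associative, cancellative operation on an interval satisfies $h(\Phi(x,y))=h(x)+h(y)$ for some continuous strictly monotone $h$ [Aczél, 1966; Craigen and Páles, 1989]. We may take $h$ increasing, and $\Phi(0,0)=0$ gives $h(0)=0$. Now apply Theorem 4.1 to $h\circ D$. ∎

*Proof of Corollary 4.5.* On step functions with cells of equal measure, $D$ defines an additive order-consistent divergence on finite alphabets. So (5) holds for these step functions.

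Let $X_n=\mathbf 1_{[0,1/n)}-\mathbf 1_{[1/n,2/n)}$ on $[0,1]$. Continuity gives $D[X_n,-X_n]\to0$, while (4) gives $D[X_n,-X_n]\ge2\pi(\partial\Omega)$. Hence $\pi(\partial\Omega)=0$, and (6) holds on step functions with a unique $\mu$.

Now approximate general densities by their averages over dyadic cubes. Both $D$ and each $d_{\alpha,\beta}$ converge along this approximation. The bound (3) allows passage to the limit under the integral. ∎

### A.6 Proofs of the theorems in Section 5

*Proof of Theorem 5.1.* Each $d_{\alpha,1-\alpha}$ is an increasing function of an $f$-divergence, so condition 1 implies condition 2. Splitting a letter is a reversible channel, so condition 2 implies condition 3.

Assume condition 3. After splitting, the function in (2) becomes

$$\chi_n(t)=\log\big(n^{1-\tau}p_1^{\tau-t}q_1^t+p_2^{\tau-t}q_2^t\big).$$

If $\tau=1$, it does not depend on $n$. If $\tau\ne1$, then $\chi_n''\to0$ locally uniformly. By (3) and dominated convergence, $D(p,q)=\int_{\{\tau=1\}}d_{\alpha,\beta}(p,q)\,d\mu$. Since every $d_{\alpha,\beta}(p,q)$ is positive, condition 1 follows.

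Now let $D$ be twice continuously differentiable. Then $D(p_s,p_{-s})=O(s^2)$, while $d_{\alpha,\beta}(p_s,p_{-s})/s^2\to2$. By Fatou's lemma, $\mu$ is finite. For $p(s)\propto qe^{sV}$, the bound $d_{\alpha,\beta}\le\operatorname{osc}(sV)^2/8$ and dominated convergence give

$$\lim_{s\to0}\frac{2D(p(s),q)}{s^2}=\sum_{i<j}q_iq_j\,h(\log q_iq_j)\,(V_i-V_j)^2,\qquad h(x)=\int\frac{e^{(\tau-1)x}}{(\sum_lq_l^\tau)^2}\,d\mu .$$

The Fisher metric is the same sum with $h\equiv1$, and the forms $(V_i-V_j)^2$ are linearly independent. So the two metrics are proportional exactly when $h(\log q_iq_j)$ is the same for all $i<j$.

This holds under condition 1. If condition 1 fails, $h$ is strictly convex on the interval where it is finite. Three distinct entries of $q$ give three distinct products $q_iq_j$, and a strictly convex function cannot take the same value at three points. So condition 4 fails. ∎

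*Proof of Theorem 5.2.* Denote the new letter by $*$. Take $X=\log f$ and $Y=\log g$ on the old letters, with $X_*=\log\frac\delta{1-\delta}$ and $Y_*=\log\frac\epsilon{1-\epsilon}$. Let $P_{\alpha,\beta}$ be the probability vector proportional to $e^{\alpha X+\beta Y}$. For $\beta\ne0$, differentiating (8) gives

$$\frac{\partial d_{\alpha,\beta}}{\partial X_*}=\frac{P_{\tau,0}(*)-P_{\alpha,\beta}(*)}\beta.\tag{16}$$

For small $\delta$, the vector $Y-X$ is maximal at $*$. Then $P_{\tau-t,t}(*)$ is nondecreasing in $t$, so (16) is nonpositive. By continuity, the derivative is also nonpositive for $\beta=0$. Thus, below a threshold for $\delta$ that does not depend on $(\alpha,\beta)$, every $d_{\alpha,\beta}(f_\delta,g_\epsilon)$ increases as $\delta\downarrow0$. By monotone convergence, $D_\epsilon(f,g)$ exists and is the integral of the limits.

As $\delta\downarrow0$, the probability $P_{\alpha,\beta}(*)$ tends to $0$ if $\alpha>0$ and to $1$ if $\alpha<0$. For $\alpha=0$ it is a constant in $(0,1)$. The same holds for $P_{\tau,0}(*)$ with $\tau$ in place of $\alpha$. So if $\operatorname{sgn}\alpha\ne\operatorname{sgn}\tau$, then (16) has a nonzero limit and $d_{\alpha,\beta}\to\infty$. Also $d_{0,0}=\frac12\operatorname{Var}(X-Y)\to\infty$.

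The remaining limits follow directly from (2). With $v=(\epsilon/(1-\epsilon))^\tau/\sum_ig_i^\tau$, we obtain

$$\lim_{\delta\downarrow0}d_{\alpha,\beta}(f_\delta,g_\epsilon)=\begin{cases}d_{\alpha,\beta}(f,g)+(\alpha\tau)^{-1}\log(1+v),&\alpha>0,\ \tau>0,\\ (\alpha\tau)^{-1}\log(1+1/v),&\alpha<0,\ \tau<0,\\ \infty,&\alpha\tau\le0.\end{cases}$$

For the pair in the hypothesis, $D_\epsilon(f,g)$ is finite for small $\epsilon$. Hence $\mu\{\alpha\tau\le0\}=0$. Both logarithmic terms decrease to zero as $\epsilon\downarrow0$, so dominated convergence gives

$$D(f,g)=\int_{\{\alpha>0,\,\tau>0\}}d_{\alpha,\beta}(f,g)\,d\mu .$$

Since $d_{\alpha,\beta}(f,g)>0$ everywhere, $\mu$ is concentrated on this set. There the logarithmic term does not depend on $f$, and its integral is $D_\epsilon(g,g)$. Integrating the first case, for arbitrary $f$, $g$ and $\epsilon$, proves (7). ∎

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

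Balsubramani, A. (2026). All you need is log. arXiv:2606.27349.

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

Cichocki, A., Cruces, S. and Amari, S. (2011). Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization. *Entropy* 13, 134–170.

Craigen, R. and Páles, Z. (1989). The associativity equation revisited. *Aequationes Mathematicae* 37, 306–312.

Cruz, R., Calmon, F. P. and Yu, Q. (2026). A complete characterization of tensorizable $f$-divergences. arXiv:2608.28556.

De Angelis, V. and Tuncel, S. (2001). Handelman's theorem on polynomials with positive multiples. In *Codes, Systems, and Graphical Models*, Springer, 439–445.

Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples. *IEEE Transactions on Information Theory* 70, 3118–3144.

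Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis* 99, 2053–2081.

Handelman, D. (1985). Positive polynomials and product type actions of compact groups. *Memoirs of the American Mathematical Society* 54, no. 320.

Jones, M. C., Hjort, N. L., Harris, I. R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. *Biometrika* 88, 865–873.

Kuchibhotla, A. K., Mukherjee, S. and Basu, A. (2019). Statistical inference based on bridge divergences. *Annals of the Institute of Statistical Mathematics* 71, 627–656.

Maji, A., Ghosh, A. and Basu, A. (2016). The logarithmic super divergence and asymptotic inference properties. *AStA Advances in Statistical Analysis* 100, 99–131.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 475–506.

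Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2024). Monotone additive statistics. *Econometrica* 92, 995–1031.

Ray, S., Pal, S., Kar, S. K. and Basu, A. (2023). Characterizing the functional density power divergence class. *IEEE Transactions on Information Theory* 69, 1141–1146.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2025). Generalized alpha-beta divergence, its properties and associated entropy. Talk at ICORS 2025, Stresa. Full version: Characterization of generalized alpha-beta divergences and associated entropy measures, arXiv:2507.04637.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability* 8, 814–827.
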